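# Overlapping Marginals on a Constant Number of Solutions: Nearly Exact Upper Bounds for Combinatorial Optimization with Bounded, Locally Independent Coefficients

Claude

*Autonomous unpublished manuscript*

Consider a maximization problem whose random objective coefficients are partitioned into blocks with known discrete distributions. Each solution in the feasible region $\mathscr X$ uses at most $\ell$ blocks, and each block contributes between 0 and 1 to its value. We study the tight upper bound on the expected optimal value when the blocks used by any $k$ solutions are independent and nothing else is known. For every $\epsilon>0$ there is a $k$, depending on $\epsilon$ alone, for which this bound exceeds the value under full independence by at most $\epsilon\max(\ell,\ln|\mathscr X|)$. If the blocks are single coefficients with a common distribution, the bound is within a factor $1+\epsilon$ of the independent value for every feasible region. In that case $k$ depends only on $\epsilon$ and on the probability of the largest value. For PERT networks with bounded in-degree and durations in $[0,1]$, polynomially many marginals of logarithmic size suffice. For fixed $\epsilon$, the resulting tight bound can be approximated within $\epsilon\ell$ in deterministic polynomial time. Nonoverlapping marginals cannot give this guarantee, even when their size is a small power of the size of the network. The constant $k$ in our proof is very large, and tight lower bounds are not treated.

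*Subject classifications:* probability bounds; linear programming; PERT.

## 1. Introduction

The delay of a digital circuit and the duration of a project are both lengths of longest paths in acyclic networks with random arc lengths. The classical estimates of Fulkerson (1962), Kleindorfer (1971), and Dodin (1985) treat the different parts of the network as mutually independent. This is an assumption about all arcs at once, and data can rarely support it. The joint behavior of a few paths is easier to examine. We ask how large the expected optimal value can be when independence is known only along any few feasible solutions.

The general problem is
$$Z(\mathbf c)=\max\{\mathbf c'\mathbf x:\ \mathbf x\in\mathscr X\subseteq\{0,1\}^N\},\tag{1}$$
with a random objective $\tilde{\mathbf c}$. Meilijson and Nadas (1979) found the largest value of $\mathbb E[Z(\tilde{\mathbf c})]$ that is consistent with given univariate marginals. Doan and Natarajan (2012) partitioned the coefficients into blocks $\tilde{\mathbf c}_1,\dots,\tilde{\mathbf c}_R$ with given distributions $P_1,\dots,P_R$. They showed that the tight bound is
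$$Z^*=\min_{d_1,\dots,d_R}\Big(\max_{\mathbf x\in\mathscr X}\sum_r d_r(\mathbf x_r)+\sum_r\mathbb E_{P_r}\Big[\max_{\mathbf x_r\in\mathscr X_r}\big(\tilde{\mathbf c}_r'\mathbf x_r-d_r(\mathbf x_r)\big)\Big]\Big),\tag{2}$$
where $\mathscr X_r$ is the projection of $\mathscr X$ on block $r$ and $d_r$ is a function on $\mathscr X_r$. They computed this bound in polynomial time for PERT networks in which a block consists of the arcs entering a node. They also left two questions: whether overlapping marginals can tighten the bound, and whether the resulting bounds can be computed in polynomial time.

Doan et al. (2015) obtained tight bounds in portfolio optimization for overlapping marginals with the running intersection property. Padmanabhan et al. (2021, 2022) treated partial covariance information and tail probabilities in PERT networks. These papers compute a worst case, which may remain far above the value under independence. Agrawal et al. (2012) bounded the ratio of the two values by $e/(e-1)$ for monotone submodular objectives, a class that does not include longest paths.

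Two lines of work are closer to ours.

(a) Park and Pham (2024) proved Talagrand's conjecture on selector processes. For Bernoulli coefficients, the event that $Z$ exceeds a large constant times its mean is covered by simple events of small total probability. Each of these events involves the coefficients of one solution. Li (2026) obtained a related fractional covering theorem by a spectral argument. In our terms, such results use the marginals of single solutions, and they lose a constant factor.

(b) Results on bounded independence are much more accurate but need more information. Let the coefficients be fair bits, let $\ell$ be the largest size of a solution, and let $n=\max(\ell,\ln|\mathscr X|)$. By the theorem of Bazzi (2009), the distribution function of $Z$ is determined to any fixed accuracy if *every* set of $O(n^2)$ coefficients is independent.

We show that an arbitrarily small error in the upper bound is reached with marginals on a constant number of solutions. The number of these marginals is polynomial in $|\mathscr X|$, and each is only a constant times larger than one solution. To our knowledge, no such result was known.

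### 1.1. Problem Description

Block $r$ has finitely many scenarios, indexed by $\omega_r$, with positive probabilities $P_r(\omega_r)$. Let $\omega=(\omega_1,\dots,\omega_R)$ and $P=P_1\otimes\cdots\otimes P_R$. Expectations without a subscript are taken under $P$. For a solution $x$, let $S_x$ be the set of blocks in which $x$ is nonzero, and let $f_x(\omega)$ be its objective value. Thus $Z=\max_xf_x$. Put
$$\ell=\max_x|S_x|\geqslant1,\qquad n=\max(\ell,\ln|\mathscr X|).$$

**Assumption.** *In every scenario, $0\leqslant\tilde{\mathbf c}_r'\mathbf x_r\leqslant1$ for all blocks $r$ and all solutions $x$.*

The size of a block and the dependence inside it are unrestricted.

A set of blocks is *$k$-local* if it is contained in the union of $k$ of the sets $S_x$. Let $\mathscr P_k$ be the set of distributions whose marginal on every $k$-local set agrees with that of $P$. The tight overlapping marginal bound is
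$$Z_k^*=\max_{Q\in\mathscr P_k}\mathbb E_Q[Z].\tag{3}$$
Clearly $Z^*\geqslant Z_1^*\geqslant Z_2^*\geqslant\cdots\geqslant\mathbb E[Z]$. Under the Assumption, our results are as follows.

(a) In §2, we show that a union bound over $k$-local events recovers the upper tail of $Z$. The losses are a shift of $\epsilon n$, a factor $e^{\epsilon n}$, and an additive term $e^{-n/\epsilon}$, and $k$ depends only on $\epsilon$. This is the main step.

(b) In §3, we deduce that $Z_k^*\leqslant\mathbb E[Z]+\epsilon n$. The same guarantee holds for an explicit linear programming relaxation of (3).

(c) In §3.1, we remove the dependence on $|\mathscr X|$ when each block is a single coefficient that takes its largest value with probability at least $p$. Here $k$ depends on $\epsilon$ and $p$.

(d) In §3.2, we give a polynomial-time bound with error $\epsilon\ell$ for PERT networks of bounded in-degree. We also show that overlap is essential.

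## 2. A Union Bound over Local Patterns

A *pattern* $(S,a)$ is an assignment $a$ of scenarios to a set $S$ of blocks. We write $P(a)$ for its probability, and call it $k$-local if $S$ is. A *decision tree* reads the scenarios of successive sets of blocks, and chooses each set on the basis of what it has read. Its nodes are patterns, and it is $k$-local if all of them are. A function has *differences at most $L$* if changing one block changes its value by at most $L$.

The proof combines several known techniques:

- the coupling method of Marton (1996) and Samson (2000);
- the improved concentration that results from small influences (Talagrand 1994, Chatterjee 2014; see Paouris and Valettas 2018 for Gaussian lower tails);
- regularization by decision trees (for example, Jones 2016);
- the exponential mechanism of McSherry and Talwar (2007);
- the fingerprints of the container method (Kleitman and Winston 1982, Balogh et al. 2015, Saxton and Thomason 2015).

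We use the following form of Marton's inequality (Boucheron et al. 2013, Theorem 8.6). Suppose that $u(\omega)-u(\omega')\leqslant\sum_ra_r(\omega)\mathbf 1\{\omega_r\neq\omega_r'\}$ for all $\omega,\omega'$, where $a_r\geqslant0$ and $\sum_ra_r(\omega)^2\leqslant v$. Then $\ln\mathbb E[e^{t(u-\mathbb Eu)}]\leqslant t^2v/2$ for all real $t$.

**Lemma 1.** *Let $u=\ln\sum_\tau e^{u_\tau}$ or $u=\max_\tau u_\tau$. Suppose that each of the finitely many functions $u_\tau$ depends on at most $s$ blocks and has differences at most $L$. Then $\ln\mathbb E[e^{t(u-\mathbb Eu)}]\leqslant t^2L^2s/2$ for all real $t$. In particular, a deviation from the mean by $d$ in a given direction has probability at most $\exp(-d^2/(2L^2s))$.*

PROOF. Let $w_\tau=e^{u_\tau-u}$ in the first case. In the second, let $w$ be a unit mass on a maximizer. Let $m_r(\omega)$ be the total weight of the terms that depend on block $r$. By convexity,
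$$u(\omega)-u(\omega')\leqslant\sum_\tau w_\tau(\omega)\big(u_\tau(\omega)-u_\tau(\omega')\big)\leqslant L\sum_rm_r(\omega)\mathbf 1\{\omega_r\ne\omega_r'\}.\tag{4}$$
Since $\sum_rm_r^2\leqslant\sum_rm_r\leqslant s$, Marton's inequality applies. □

The next lemma shows that the lower tail is much thinner when the average weights $\mathbb E[m_r]$ are spread out. Both lemmas remain valid after conditioning on a pattern, because the unread blocks are still independent.

**Lemma 2.** *For all $\beta,\lambda,\delta>0$ there is an $\eta>0$ with the following property. Let each $g_x$ depend on a set $S_x$ of at most $n$ blocks and have differences at most 1. Put*
$$F=\ln\sum_xe^{\beta g_x},\qquad w_x=e^{\beta g_x-F},\qquad m_r=\sum_{x:\,r\in S_x}w_x.\tag{5}$$
*If $\sum_r(\mathbb Em_r)^2\leqslant\eta n$, then $\lambda^{-1}\ln\mathbb E[e^{-\lambda(F-\mathbb EF)}]\leqslant\delta n/4$.*

PROOF. We may discard blocks that lie in no $S_x$. For an ordering of the blocks, define
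$$W=\sum_r\mathbb E\big[(\mathbb E[m_r\mid\omega_{\leqslant r}])^2\big].$$

*Step 1.* **Prove that $\ln\mathbb E[e^{-\lambda(F-\mathbb EF)}]\leqslant\lambda^2\beta^2W/2$ for every ordering.** Let $\nu$ be the distribution proportional to $e^{-\lambda F}P$, and let $D$ be its relative entropy with respect to $P$. The left-hand side equals $\lambda(\mathbb EF-\mathbb E_\nu F)-D$.

Generate $\omega\sim P$ and $\omega'\sim\nu$ block by block, using at block $r$ a maximal coupling of $P_r$ and $\nu(\cdot\mid\omega'_{<r})$. Given $\omega_{\leqslant r}$ and $\omega'_{<r}$, the probability that $\omega_r\neq\omega_r'$ is
$$\alpha_r=\big[1-\nu(\omega_r\mid\omega'_{<r})/P_r(\omega_r)\big]^+.$$
The inequality $t\ln t-t+1\geqslant([1-t]^+)^2/2$ and the chain rule for relative entropy give $\sum_r\mathbb E[\alpha_r^2]\leqslant2D$. Moreover, $\omega_{>r}$ is independent of $(\omega_{\leqslant r},\omega'_{\leqslant r})$. By (4) and the Cauchy–Schwarz inequality,
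$$\mathbb EF-\mathbb E_\nu F\leqslant\beta\sum_r\mathbb E\big[\alpha_r\,\mathbb E[m_r\mid\omega_{\leqslant r}]\big]\leqslant\beta\sqrt{2WD}.$$
Maximizing $\lambda\beta\sqrt{2WD}-D$ over $D$ proves the claim.

*Step 2.* **Prove that $W/n$ is small for some ordering.** Let $U_s$ contain each block independently with probability $s$, and put
$$\varphi(s)=\sum_r\mathbb E\big[(\mathbb E[m_r\mid\omega_{U_s}])^2\big].$$
Changing one block changes $m_r$ by a factor of at most $e^{2\beta}$. Hence $\mathbb E[m_r\mid\omega_{\leqslant r}]\leqslant e^{2\beta}\mathbb E[m_r\mid\omega_{<r}]$. If the blocks are ordered by independent uniform times in $[0,1]$, the average of $W$ is therefore at most $e^{4\beta}\int_0^1\varphi(s)\,ds$.

Let $s_0=e^{-\beta}/2$. Suppose that $g>0$ is a function of one block with $\max g\leqslant e^{2\beta}\min g$. Taylor's theorem gives
$$\mathbb E[g^{3/2}]\geqslant(\mathbb Eg)^{3/2}+\tfrac38(\max g)^{-1/2}\operatorname{Var}g.$$
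By convexity of $t^{4/3}$, it follows that
$$\|g\|_{3/2}^2\geqslant(\mathbb Eg)^2+s_0\operatorname{Var}g.$$
This says that $\|T_rg\|_2\leqslant\|g\|_{3/2}$, where $T_rg=\sqrt{s_0}\,g+(1-\sqrt{s_0})\mathbb E_{\omega_r}g$.

The inequality extends to the operator $\prod_rT_r$ and to positive functions that satisfy the ratio condition in each block. Indeed, $T'=\prod_{r>1}T_r$ preserves the ratio condition in block 1. The one-block inequality, Minkowski's inequality, and induction give
$$\|T_1T'g\|_2\leqslant\big\|\,\|T'g\|_{L^{3/2}(\omega_1)}\big\|_{L^2(\omega_{>1})}\leqslant\big\|\,\|T'g\|_{L^2(\omega_{>1})}\big\|_{L^{3/2}(\omega_1)}\leqslant\|g\|_{3/2}.$$

By the Efron–Stein decomposition, $\varphi$ is a polynomial with nonnegative coefficients, and $\varphi(s_0)=\sum_r\|(\prod_jT_j)m_r\|_2^2$. Since $m_r\leqslant1$ and $\sum_rm_r\leqslant n$, we have $\varphi(1)\leqslant n$ and
$$\varphi(s_0)\leqslant\sum_r(\mathbb Em_r)^{4/3}\leqslant\Big(\sum_r\mathbb Em_r\Big)^{2/3}\Big(\sum_r(\mathbb Em_r)^2\Big)^{1/3}\leqslant\eta^{1/3}n.$$
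The function $\varphi$ is nondecreasing, and Hölder's inequality gives $\varphi(s_0^t)\leqslant\eta^{t/3}n$ for $0\leqslant t\leqslant1$. Thus $n^{-1}\int_0^1\varphi$ is bounded by a function of $\beta$ and $\eta$ that tends to zero with $\eta$. Together with Step 1, this proves the lemma. □

The third lemma is combinatorial.

**Lemma 3.** *For all $k_0$ and $\alpha>0$ there is an integer $q$ with the following property. Let $(S_\tau)$ be an indexed family of at most $e^{2k_0n}$ sets, each of size at most $k_0n$. To each set $\phi$ contained in some $S_\tau$, one can assign a union $C(\phi)$ of at most $q$ members of the family so that the following holds. For every $\tau$ and every $T\subseteq S_\tau$, there is a $\phi\subseteq T$ with*
$$|\phi|\leqslant\alpha n\quad\text{and}\quad|T\setminus C(\phi)|\leqslant\alpha n.$$

PROOF. Let $\rho=e^{-2k_0/\alpha}$, and let $\mathscr F(\phi)$ consist of the members that contain $\phi$. Call an element *popular* for $\phi$ if it lies in at least a fraction $\rho$ of $\mathscr F(\phi)$. There are at most $k_0n/\rho$ popular elements. The union of $q$ independent uniform members of $\mathscr F(\phi)$ misses at most $(k_0n/\rho)(1-\rho)^q$ of them on average. Choose $q$ to make this at most $\alpha n$, and let $C(\phi)$ be a union that misses at most $\alpha n$.

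Given $T\subseteq S_\tau$, start with $\phi=\varnothing$. As long as $T$ has an element that is not popular for $\phi$, add it to $\phi$. Each addition multiplies $|\mathscr F(\phi)|$ by less than $\rho$, and $S_\tau$ always remains. The process therefore stops after at most $\alpha n$ additions. At that point all elements of $T$ are popular. □

We state the main theorem for general functions $f_x$, because this is needed in §3.1.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is an integer $k$ with the following property. Let $n\geqslant1$ and $|\mathscr X|\leqslant e^n$. For each $x\in\mathscr X$, let $f_x$ depend on a set $S_x$ of at most $n$ blocks and have differences at most 1. Let $Z=\max_xf_x$ and $\theta\in\mathbb R$. Then there is a family $\mathscr G$ of $k$-local patterns such that:*

(i) $\displaystyle\sum_{(S,a)\in\mathscr G}P(a)\leqslant e^{\epsilon n}P(Z\geqslant\theta-\epsilon n)+e^{-n/\epsilon}$.

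(ii) *For each $x$ there is a $k$-local decision tree that reads $S_x$ first, and in which every leaf with $f_x\geqslant\theta$ extends a pattern in $\mathscr G$.*

*In particular, every $\omega$ with $Z(\omega)\geqslant\theta$ extends a pattern in $\mathscr G$.*

The ordinary union bound counts an outcome once for each of its good solutions. The proof first corrects for this multiplicity using only local information. It then shows that the corrected count has a local certificate, which can be described by a few blocks.

PROOF. Set
$$\delta=\epsilon/10,\quad\zeta=3/\epsilon^2,\quad\beta=\zeta/\delta,\quad A=2/\epsilon+1,\quad\lambda=(A+2)/\delta,$$
and take $\eta$ from Lemma 2. All constants below depend only on $\epsilon$.

We may assume that $n$ exceeds any given constant $n_0$. Otherwise we take $k\geqslant e^{n_0}$, so that $\bigcup_xS_x$ is $k$-local, and let $\mathscr G$ consist of the patterns on this set with $Z\geqslant\theta$.

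Let $g_x=\min(f_x-\theta,0)$, and define $F$, $w_x$, and $m_r$ by (5). For a set $\sigma$ of blocks, put
$$V(\sigma,\omega)=\mathbb E[F\mid\omega_\sigma],\qquad\Phi(\sigma,\omega)=V(\sigma,\omega)+\lambda^{-1}\ln\mathbb E[e^{-\lambda F}\mid\omega_\sigma].$$
As functions of $\omega$, these have differences at most $\beta$ and $2\beta$, respectively. By Jensen's inequality and Lemma 1, $0\leqslant\Phi\leqslant\lambda\beta^2n/2$.

*Step 1.* **Prove that reading a bounded number of solutions makes $\Phi$ small on average.** A *state* consists of a set $\sigma$ that contains some $S_x$, together with the values $\omega_\sigma$. A *move* chooses a solution $y$ and replaces $\sigma$ by $\sigma\cup S_y$. Choosing $y=x$ leaves the state unchanged.

Write $\bar m_r=\mathbb E[m_r\mid\omega_\sigma]$, and call the state *light* if $\sum_{r\notin\sigma}\bar m_r^2\leqslant\eta n$. By Lemma 2, a light state has $\Phi\leqslant\delta n/4$. Since
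$$\sum_{r\notin\sigma}\bar m_r^2=\sum_y\mathbb E[w_y\mid\omega_\sigma]\sum_{r\in S_y\setminus\sigma}\bar m_r,$$
a state that is not light has a solution $y$ with $\sum_{r\in S_y\setminus\sigma}\bar m_r>\eta n$.

Consider the strategy that chooses such a $y$ until the state is light, and then stays there. Each such choice raises the conditional expectation of $\sum_{r\in\sigma}m_r$ by more than $\eta n$, and this sum never exceeds $n$. After $b$ moves, the state is therefore light with probability at least $1-1/(b\eta)$. With $b=\lceil2\lambda\beta^2/(\delta\eta)\rceil$, the expected value of $\Phi$ after $b$ moves is at most $\delta n/2$, from any initial state.

*Step 2.* **Prove that a smooth strategy predicts $F$ from below with very high probability.** Define $U_0=\Phi$ and
$$U_j(\sigma,\omega;y)=\mathbb E[U_{j-1}(\sigma\cup S_y,\omega)\mid\omega_\sigma],\qquad U_j(\sigma,\omega)=\min_yU_j(\sigma,\omega;y).$$
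All these functions have differences at most $2\beta$. By Step 1, $U_b\leqslant\delta n/2$ at every state.

A *phase* consists of $b$ randomized moves. When $j$ moves remain, choose $y$ with probability proportional to $\exp(-\xi U_j(\sigma,\omega;y))$, where $\xi=8b/\delta$. The choices depend only on values already read and on independent randomness. Given the history, the unread blocks therefore still have their product distribution.

Let $t=\delta n/(4b)$. The chosen $y$ has $U_j(\sigma,\omega;y)>U_j(\sigma,\omega)+t$ with probability at most $|\mathscr X|e^{-\xi t}\leqslant e^{-n}$. A move reads at most $n$ new blocks. By Lemma 1, the new value of $U_{j-1}$ exceeds $U_j(\sigma,\omega;y)+t$ with probability at most $e^{-2cn}$, where $c=\delta^2/(256b^2\beta^2)$. Hence, from any state, a phase ends with $\Phi\leqslant\delta n/2+2bt=\delta n$, except with probability $b(e^{-n}+e^{-2cn})\leqslant e^{-cn}$.

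Start from $\sigma=S_x$ and run $J=\lceil(A+2)/c\rceil$ phases in succession. Let them end at $\sigma_1\subseteq\dots\subseteq\sigma_J$. The probability that no phase ends with $\Phi\leqslant\delta n$ is at most $e^{-(A+2)n}$. If phase $j$ ends with $\Phi\leqslant\delta n$, Markov's inequality shows that $F<V(\sigma_j,\omega)-2\delta n$ has conditional probability at most $e^{-\lambda\delta n}=e^{-(A+2)n}$. Thus
$$V(\sigma_j,\omega)\leqslant F(\omega)+2\delta n\quad\text{for some }j\leqslant J,\tag{6}$$
except with probability $(J+1)e^{-(A+2)n}$ over $\omega$ and the choices.

Call $\omega$ *bad* if, for some initial solution $x$, the probability of (6) given $\omega$ is less than $1/2$. Then
$$P(\text{bad})\leqslant2|\mathscr X|(J+1)e^{-(A+2)n}\leqslant e^{-An}.\tag{7}$$

*Step 3.* **Construct a sum of local functions that has small mean and is large on most of the event $Z\geqslant\theta$.** A *term* is a sequence $\tau=(x,y_1,\dots,y_{jb})$ of solutions, with $1\leqslant j\leqslant J$. Let $S_\tau$ be the union of their sets of blocks. Let $\pi_\tau(\omega)$ be the probability, given $\omega$, that the strategy started from $x$ begins with these moves. Define
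$$h_\tau(\omega)=\pi_\tau(\omega)\exp\big((\beta+\zeta)g_x(\omega)-V(S_\tau,\omega)\big),\qquad h=\sum_\tau h_\tau.$$
Put $k_0=Jb+1$. There are at most $e^{2k_0n}$ terms. Each $h_\tau$ depends only on the $k_0$-local set $S_\tau$. The logarithm of the probability of one move has differences at most $4\xi\beta$, so $\ln h_\tau$ has differences at most
$$L=4Jb\xi\beta+2\beta+\zeta.$$

Jensen's inequality gives $e^{-V(S_\tau,\omega)}\leqslant\mathbb E[e^{-F}\mid\omega_{S_\tau}]$. Hence $\mathbb E[h_\tau]\leqslant\mathbb E[\pi_\tau w_xe^{\zeta g_x}]$. For fixed $x$, $j$, and $\omega$, the probabilities $\pi_\tau$ sum to one. Therefore
$$\mathbb E[h]\leqslant J\,\mathbb E\big[e^{\zeta\max_xg_x}\big]\leqslant J\big(P(Z\geqslant\theta-\epsilon n)+e^{-3n/\epsilon}\big).\tag{8}$$

If $Z(\omega)\geqslant\theta$, then $F\geqslant0$, and
$$\beta\sum_xw_xg_x=F+\sum_xw_x\ln w_x\geqslant-n.$$
By convexity, $\sum_xw_xe^{\zeta g_x}\geqslant e^{-\zeta n/\beta}=e^{-\delta n}$. If $\omega$ is not bad, (6) gives $h\geqslant\frac12e^{-2\delta n}\sum_xw_xe^{\zeta g_x}$. Thus
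$$\ln h(\omega)\geqslant-4\delta n\quad\text{if }Z(\omega)\geqslant\theta\text{ and }\omega\text{ is not bad}.\tag{9}$$
The set of bad outcomes is not local, so (7) says nothing about other distributions in $\mathscr P_k$. The remaining steps replace (9) by a statement that a decision tree can check.

*Step 4.* **Construct the local certificates.** Let
$$\delta'=\delta^2/(2L^2k_0),\qquad I=\lceil A/\delta'\rceil,\qquad k_1=k_0.$$
For $i=1,\dots,I$ in turn, choose $\alpha_i\in(0,1)$ with $2\alpha_i\ln(ek_i/\alpha_i)\leqslant\delta'$. A set of at most $k_in$ elements then has at most $e^{\delta'n}$ ordered pairs of subsets of size at most $\alpha_in$. Apply Lemma 3 to the family $(S_\tau)$ with $\alpha=\alpha_i$, obtaining $q_i$ and $C_i(\cdot)$. Put $k_{i+1}=k_i+(q_i+1)k_0$. The integer in the theorem is $k=\max(k_{I+1},\lceil e^{n_0}\rceil)$.

A *label* of round $i$ is a pair $z=(\phi,\psi)$ of sets of size at most $\alpha_in$ whose union lies in some $S_\tau$. Define
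$$H_{i,z}=C_i(\phi)\cup\psi,\qquad G_{i,z}=\sum_{\tau:\ \phi\cup\psi\subseteq S_\tau}\mathbb E[h_\tau\mid\omega_{H_{i,z}}].$$
The set $H_{i,z}$ is $(q_i+1)k_0$-local. Each term occurs in at most $e^{\delta'n}$ of the sums $G_{i,z}$ of a given round, so
$$\sum_z\mathbb E[G_{i,z}]\leqslant e^{\delta n}\,\mathbb E[h].\tag{10}$$
Let $\mathscr G_1$ consist of all patterns on a set $H_{i,z}$ for which $G_{i,z}\geqslant e^{-8\delta n}$. By Markov's inequality, (8), and (10), their total probability is at most
$$IJe^{9\delta n}\big(P(Z\geqslant\theta-\epsilon n)+e^{-3n/\epsilon}\big)\leqslant e^{\epsilon n}P(Z\geqslant\theta-\epsilon n)+e^{-2n/\epsilon}.\tag{11}$$

*Step 5.* **Prove that a decision tree finds a certificate.** The tree for $x$ reads $S_x$ and stops if $f_x<\theta$. Otherwise it performs $I$ rounds. At the start of round $i$ it has read a $k_i$-local set $\sigma$.

For each term $\tau$, apply Lemma 3 to $T=S_\tau\cap\sigma$, and give $\tau$ the label $z=(\phi,\,T\setminus C_i(\phi))$. Then
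$$S_\tau\cap\sigma\subseteq H_{i,z}.\tag{12}$$
Both components of the label are subsets of $\sigma$, so at most $e^{\delta'n}$ labels occur. Let $h^z$ be the sum of the functions $h_\tau$ with label $z$. Given $\omega_\sigma$, Lemma 1 applies to each $\ln h^z$ with $s=k_0n$. The standard bound on the expected maximum of sub-Gaussian variables gives
$$\begin{aligned}\mathbb E[\ln h\mid\omega_\sigma]&\leqslant\delta'n+\max_z\mathbb E[\ln h^z\mid\omega_\sigma]+\sqrt{2L^2k_0n\cdot\delta'n}\\&\leqslant\max_z\mathbb E[\ln h^z\mid\omega_\sigma]+2\delta n.\end{aligned}$$
The tree selects a maximizing label $z$ and reads $H=H_{i,z}$. The set $\sigma\cup H$ is $k_{i+1}$-local.

Call the round *poor* if $\mathbb E[\ln h\mid\omega_\sigma]<-5\delta n$. Call it *unlucky* if
$$\mathbb E[\ln h^z\mid\omega_{\sigma\cup H}]<\mathbb E[\ln h^z\mid\omega_\sigma]-\delta n.$$
By (12), $h^z$ does not depend on the blocks in $\sigma\setminus H$. In a round that is neither poor nor unlucky, Jensen's inequality therefore gives
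$$G_{i,z}\geqslant\mathbb E[h^z\mid\omega_H]=\mathbb E[h^z\mid\omega_{\sigma\cup H}]\geqslant e^{-8\delta n}.$$
In that case the tree has read a pattern of $\mathscr G_1$.

Let $\mathscr G_2$ consist of the leaves, in all the trees, at which $f_x\geqslant\theta$ and every round was poor or unlucky. The family $\mathscr G=\mathscr G_1\cup\mathscr G_2$ satisfies (ii).

It remains to bound the total probability of $\mathscr G_2$. Fix $x$. At the start of a poor round, Lemma 1 gives
$$P(\ln h\geqslant-4\delta n\mid\omega_\sigma)\leqslant e^{-\delta'n}\leqslant1/2.$$
Every completion of $\omega_\sigma$ has $Z\geqslant\theta$, so (9) implies $P(\text{bad}\mid\omega_\sigma)\geqslant1/2$. By (7), round $i$ is reached and is poor with probability at most $2e^{-An}$.

Next, the exponential moment bound of Lemma 1 for $\ln h^z$ passes to its conditional expectation by Jensen's inequality. Given the past, a round is therefore unlucky with probability at most $e^{-\delta'n}$. All $I$ rounds are unlucky with probability at most $e^{-An}$.

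Summing over $x$, the total probability of $\mathscr G_2$ is at most
$$(2I+1)e^{-(A-1)n}=(2I+1)e^{-2n/\epsilon}.$$
Together with (11), this proves (i) for large $n$. □

## 3. A Linear Programming Formulation

The dual of (2) is a linear program whose variables describe the joint distribution of the selected solution and the scenario of one block. We extend it to overlapping marginals. For each solution $x$ and each $k$-local pattern $(S,a)$, the variable $\gamma_x(S,a)$ stands for the probability that $x$ is selected and $\omega_S=a$:
$$\begin{aligned}\bar Z_k=\max\quad&\sum_x\sum_a\gamma_x(S_x,a)f_x(a)\\\text{s.t.}\quad&\sum_x\gamma_x(S,a)=P(a),&&\forall\,(S,a),\\&\sum_{a\text{ extends }a'}\gamma_x(S,a)=\gamma_x(S',a'),&&\forall\,x,\ S'\subseteq S,\ a',\\&\gamma\geqslant0.\end{aligned}\tag{13}$$
If each block has at most $K$ scenarios, there are at most $|\mathscr X|^{k+1}(K+1)^{k\ell}$ variables. A feasible solution need not come from a joint distribution. The decision trees in Theorem 1 allow us to bound its value nevertheless.

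**Theorem 2.** *For every $\epsilon\in(0,1)$ there is an integer $k$ such that the following hold for every instance that satisfies the Assumption.*

(i) $\mathbb E[Z]\leqslant Z_k^*\leqslant\bar Z_k\leqslant\mathbb E[Z]+\epsilon n$.

(ii) $Q(Z\geqslant\theta)\leqslant e^{\epsilon n}P(Z\geqslant\theta-\epsilon n)+e^{-n/\epsilon}$ *for all $Q\in\mathscr P_k$ and all $\theta$.*

PROOF. Part (ii) follows from Theorem 1, because $Q$ and $P$ agree on the patterns in $\mathscr G$. The first inequality in (i) holds because $P\in\mathscr P_k$. For the second, fix a rule that selects an optimal solution. Given $Q\in\mathscr P_k$, put $\gamma_x(S,a)=Q(x\text{ is selected},\ \omega_S=a)$. This is feasible for (13) and has value $\mathbb E_Q[Z]$. We turn to the last inequality.

*Step 1.* **Prove that every feasible $\gamma$ satisfies**
$$\sum_x\ \sum_{a:\ f_x(a)\geqslant\mathbb E[Z]+\epsilon n}\gamma_x(S_x,a)\leqslant2e^{-\epsilon^2n/16}.\tag{14}$$
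Apply Theorem 1 with accuracy $\epsilon^2/16$ and $\theta=\mathbb E[Z]+\epsilon n$. Let $k$ be at least twice the integer that it provides. By Lemma 1, $P(Z\geqslant\mathbb E[Z]+\epsilon n/2)\leqslant e^{-\epsilon^2n/8}$. The total probability of $\mathscr G$ is thus at most $2e^{-\epsilon^2n/16}$.

Fix $x$ and a pattern $(H,a')\in\mathscr G$. Give each node $(S,a)$ of the tree for $x$ the weight $\gamma_x(S\cup H,a\cup a')$, or zero if $a$ and $a'$ conflict. The set $S\cup H$ is $k$-local. By the second constraint in (13), the weight of a node is the sum of the weights of its children. The root has weight $\gamma_x(H,a')$. Hence the leaves that extend $(H,a')$ have total $\gamma_x$-mass at most $\gamma_x(H,a')$.

By the same constraint, the inner sum in (14) is the total $\gamma_x$-mass of the leaves with $f_x\geqslant\theta$. Each such leaf extends a pattern in $\mathscr G$. The left-hand side of (14) is therefore at most
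$$\sum_{(H,a')\in\mathscr G}\sum_x\gamma_x(H,a')\leqslant\sum_{(H,a')\in\mathscr G}P(a').$$
This proves (14). The argument applies to any functions $f_x$ and any $n$ allowed in Theorem 1. It uses the first constraint of (13) only as an upper bound.

*Step 2.* **Remove the exponential term.** Since $f_x\leqslant\ell$, (14) gives
$$\bar Z_k\leqslant\mathbb E[Z]+\epsilon n+2\ell e^{-\epsilon^2n/16}.$$
Apply this to $t$ independent copies of the instance, with feasible region $\mathscr X^t$. The quantities $\ell$, $n$, and $\mathbb E[Z]$ are multiplied by $t$. A $k$-local set of the new instance is $k$-local within each copy. A product of feasible solutions of (13) is therefore feasible, and the new linear program has value at least $t\bar Z_k$. Divide by $t$ and let $t\to\infty$. □

Some assumption on the prescribed marginals is necessary. For each fixed $k$, two distributions of sufficiently many bits can have the same $k$-variate marginals, while their probabilities of containing a one differ by nearly 1 (Linial and Nisan 1990). Let each bit be the common duration of $\ell$ arcs in series, and place these chains in parallel. The two distributions then agree on any $k$ paths, but their expected project durations differ by nearly $\ell$.

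### 3.1. Application to Arbitrary Feasible Regions

In assignment, spanning tree, and routing problems, $\ln|\mathscr X|$ can be much larger than $\ell$. The next theorem removes this term.

**Theorem 3.** *For all $\epsilon,p\in(0,1)$ there is an integer $k$ with the following property. Suppose that each block is a single coefficient with values in $[0,1]$, and that each coefficient takes its largest value with probability at least $p$. Then, for every $\mathscr X\subseteq\{0,1\}^N$:*

(i) $Z_k^*\leqslant\bar Z_k\leqslant\mathbb E[Z]+\epsilon\ell$.

(ii) *If the coefficients are identically distributed, then $Z_k^*\leqslant(1+\epsilon)\mathbb E[Z]$.*

PROOF. For (ii), the case of zero coefficients is trivial. Otherwise, scale the largest value to 1. Then $\mathbb E[Z]\geqslant p\ell$, and we apply (i) with accuracy $p\epsilon$.

For (i), it suffices to prove $\bar Z_k\leqslant\mathbb E[Z]+2\epsilon\ell+o(\ell)$ as $\ell\to\infty$, uniformly over instances. Independent copies then remove the last term, as in Theorem 2, and we rescale $\epsilon$. We use the decomposition into kernels and spread petals that is familiar from the sunflower problem (Alweiss et al. 2021).

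*Step 1.* **Reduce the number of solutions.** Let $\gamma$ be optimal in (13). Its values on the empty pattern form a distribution $\mu$ on $\mathscr X$. Let $\kappa$ be a large constant, to be chosen in terms of $\epsilon$ and $p$. Call a set $B$ *frequent* if $\mu\{x:B\subseteq S_x\}\geqslant\kappa^{-|B|}$. Since each $S_x$ has at most $2^\ell$ subsets,
$$\sum_{B\text{ frequent}}\kappa^{-|B|}\leqslant2^\ell.$$
In particular, there are at most $(2\kappa)^\ell$ frequent sets.

Let $u_i$ be the largest value of $\tilde c_i$. Assign $x$ to a class $(B,t)$, where $B$ is a largest frequent subset of $S_x$ and $t=\lceil\sum_{i\in S_x}u_i\rceil$. Discard the classes with $\mu$-mass below $\kappa^{-|B|}4^{-\ell}$. Their total mass is at most $(\ell+1)2^{-\ell}$. For each remaining class, define
$$f'_{B,t}=t-\sum_{i\in B}(u_i-\tilde c_i),$$
and let $Z'$ be the maximum of these functions. For $x$ in the class, $0\leqslant f_x\leqslant f'_{B,t}\leqslant\ell$.

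The new family satisfies the conditions of Theorem 1 with $n=\ell\ln(4\kappa)$. Its $k$-local sets are $k$-local for the original family. Add up the variables $\gamma_x$ within each class, and apply (14) with accuracy $\epsilon/\ln(4\kappa)$. For a $k$ that depends only on $\epsilon$ and $\kappa$, this gives
$$\bar Z_k\leqslant\mathbb E[Z']+\epsilon\ell+o(\ell).$$

*Step 2.* **Prove that $\mathbb E[Z']\leqslant\mathbb E[Z]+\epsilon\ell+o(\ell)$.** Fix a remaining class. Draw $x$ from $\mu$ conditioned on the class, and let $\nu$ be the distribution of the *petal* $S_x\setminus B$. By the maximality of $B$, a random petal contains a given set $T$ with probability at most $4^\ell\kappa^{-|T|}$.

Put
$$s=\lceil(\ln\kappa)^2\rceil,\qquad q=p/s,\qquad\alpha=\ln(8/q)/\ln\kappa.$$
Choose $\kappa$ so large that $\alpha\ln(1/q)\leqslant\epsilon^2/16$ and $s\epsilon^2/8\geqslant\ln(4\kappa)$. Under $P$, the set $\{i:\tilde c_i=u_i\}$ can be coupled to contain $s$ independent random sets, each of which includes every index independently with probability $q$. Let $\Lambda$ be one of these sets, and define
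$$Y=\sum_T\nu(T)\,q^{-|T|}\mathbf 1\{T\subseteq\Lambda\}.$$
Then $\mathbb E[Y]=1$. Two independent petals $T,T'$ share more than $\alpha\ell$ elements with probability at most $8^\ell\kappa^{-\alpha\ell}=q^\ell$. Hence
$$\mathbb E[Y^2]=\mathbb E\big[q^{-|T\cap T'|}\big]\leqslant q^{-\alpha\ell}+1\leqslant2e^{\epsilon^2\ell/16}.$$

Let $D$ be the minimum of $|T\setminus\Lambda|$ over all petals of the class. By the second moment inequality, $D=0$ with probability at least $\frac12e^{-\epsilon^2\ell/16}$. Lemma 1, applied to $-D$, gives $\mathbb E[D]\leqslant\epsilon\ell/2$ for large $\ell$. A second application shows that $D>\epsilon\ell$ with probability at most $e^{-\epsilon^2\ell/8}$. This happens for all $s$ sets with probability at most $(4\kappa)^{-\ell}$.

Thus, except with probability $(\ell+1)2^{-\ell}$, every remaining class has a petal in which at most $\epsilon\ell$ coefficients are below their largest values. On this event, $Z\geqslant Z'-\epsilon\ell-1$. □

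No fixed $k$ makes the bound exact. Take $\ell$ stages in series, each with $k+1$ parallel arcs whose durations are fair bits. Let the durations in each stage be uniform on the vectors with an odd number of ones, independently across stages. This distribution lies in $\mathscr P_k$ and gives $Z=\ell$. Under full independence, $\mathbb E[Z]=\ell(1-2^{-k-1})$.

### 3.2. Application to PERT Networks

Consider an activity-on-arc network with $M$ nodes, each on a path from the start node $1$ to the end node $M$. As in Fulkerson (1962) and Doan and Natarajan (2012), a block consists of the arcs that enter a node, and it has an arbitrary scenario distribution. The parameter $\ell$ is the largest number of arcs on a path.

Computing $\mathbb E[Z]$ exactly is $\#\mathscr P$-hard in general networks (Hagstrom 1988). The linear program (13) is exponentially large, since there can be exponentially many paths. We show that it is enough to apply it to paths of logarithmic length.

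**Theorem 4.** *Fix $\epsilon\in(0,1)$ and an integer $\Delta$. There are constants $k$ and $C_0$ such that the following holds for every network with in-degrees at most $\Delta$ and durations in $[0,1]$. Let $D=\min(\ell,\lceil C_0\ln M\rceil)$. For any $k$ paths with common endpoints and at most $D$ arcs each, require that the blocks they use be independent, with the given distributions. Let $Z^*_{\rm loc}$ be the tight upper bound on the expected project duration under these requirements.*

(i) *The requirements consist of $M^{O(1)}$ marginals, each on $O(\log M)$ blocks.*

(ii) *For rational data, one can compute in deterministic polynomial time a number $\hat Z$ with*
$$\mathbb E[Z]\leqslant Z^*_{\rm loc}\leqslant\hat Z\leqslant\mathbb E[Z]+\epsilon\ell.$$

PROOF. (i) At most $D\Delta^D=M^{O(1)}$ paths with between 1 and $D$ arcs end at a given node. A union of $k$ such paths uses at most $kD$ blocks.

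(ii) We assume that $1/\epsilon$ is an integer and obtain the error $6\epsilon\ell$, which suffices. Round all durations up to multiples of $\epsilon$. This raises the project duration by at most $\epsilon\ell$ and preserves the independence requirements. Each block now has at most $(1/\epsilon+1)^\Delta$ distinct scenarios. In the rest of the proof, $Z$ refers to the rounded durations.

Suppose that nodes $i\neq j$ are joined by a path with at most $D$ arcs. Let $Z_{ij}$ be the largest length of such a path. This maximization problem satisfies the conditions of Theorem 1 with $n=D(1+\ln\Delta)$. Choose $k$ from Theorem 2 for accuracy $\epsilon/(1+\ln\Delta)$. The linear program (13) for this problem has polynomial size, and its value $\bar Z_{ij}$ satisfies
$$\mathbb E[Z_{ij}]\leqslant\bar Z_{ij}\leqslant\mathbb E[Z_{ij}]+\epsilon D.$$
If $D=\ell$, Theorem 2 shows that $\hat Z=\bar Z_{1M}$ has the required properties.

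Suppose that $D<\ell$, and let $Q$ satisfy the requirements. By (14),
$$Q(Z_{ij}>\bar Z_{ij}+\epsilon D)\leqslant2\exp\big(-\epsilon^2D/(16(1+\ln\Delta))\big).$$
Choose $C_0$ so that these probabilities sum to at most $\epsilon$ over all pairs. Define
$$\hat Z=\epsilon\ell+\max\sum_{t=1}^s\big(\bar Z_{i_{t-1}i_t}+\epsilon D\big).$$
The maximum is over sequences $1=i_0,i_1,\dots,i_s=M$ with $s\leqslant\lceil\ell/D\rceil$ for which all the terms are defined. It is computed by dynamic programming.

Every start-to-end path splits into at most $\lceil\ell/D\rceil$ paths with at most $D$ arcs. Hence $Z\leqslant\hat Z-\epsilon\ell$ with $Q$-probability at least $1-\epsilon$. Since $Z\leqslant\ell$, we get $\mathbb E_Q[Z]\leqslant\hat Z$.

Conversely, concatenating paths shows that $\sum_tZ_{i_{t-1}i_t}\leqslant Z$ for every sequence. Therefore
$$\hat Z\leqslant\mathbb E[Z]+2\epsilon D\lceil\ell/D\rceil+\epsilon\ell\leqslant\mathbb E[Z]+5\epsilon\ell.$$
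Adding the rounding error completes the proof. □

The marginals in Theorem 4 depend only on the network. The theorem therefore applies simultaneously to all crashing decisions that are made in advance and keep the durations in $[0,1]$. Suppose that such a decision minimizes the crashing cost plus the expected duration under independence. Then it is within $\epsilon\ell$ of optimal for the distributionally robust problem with these marginals.

The final result shows that enlarging the subsets of a partition is no substitute for overlap.

**Proposition 1.** *For each large $m$, there is a network with $N=\Theta(m2^m)$ arcs, in-degrees at most 2, $\ell=2m+1$, and independent durations in $\{0,1\}$, such that $\mathbb E[Z]\leqslant m/2+1$. For every partition of its arcs into subsets of size at most $N^{1/21}$, with the product marginal prescribed on each subset, $Z^*\geqslant(1-o(1))m$.*

PROOF. Take the butterfly with nodes $(t,v)$, where $0\leqslant t\leqslant m$ and $v\in\{0,1\}^m$. It has an arc from $(t-1,v)$ to $(t,v')$ whenever $v$ and $v'$ agree outside bit $t$. Its arcs have independent durations that equal 1 with probability $2^{-8}$. Join the start node to every node of level 0, and join level $m$ to the end node by a binary tree. These additional arcs have duration zero.

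There are $4^m$ paths. Each has length at least $m/2$ with probability at most $2^m2^{-4m}$. Hence $\mathbb E[Z]\leqslant m/2+m2^{-m}$.

For large $m$, each subset of the partition has at most $2^{m/20}$ arcs. A uniformly random path contains a given butterfly arc with probability $2^{-m-1}$. Conditioned on that arc, it contains a given butterfly arc $j$ levels later with probability at most $2^{-j}$. Let $d=\lceil m/10\rceil$. Call a path *good* if no two of its butterfly arcs that are at least $d$ levels apart lie in the same subset. A random path fails to be good with probability at most $m2^{m/20-d}=o(1)$. A good path has at most $d$ butterfly arcs in each subset.

Construct a joint distribution as follows. Draw a uniformly random path. If it is good and has butterfly arcs in subset $r$, draw that subset from $P_r$ conditioned on those arcs having duration 1. Summed over paths, this assigns to subset $r$ a measure that is at most
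$$2^{m/20-m}\,2^{8d}P_r\leqslant P_r.$$
In all other cases, draw subset $r$ from the normalized remainder of $P_r$. Every subset has the correct marginal, and $Z=m$ whenever the path is good. □

## 4. Conclusion

When each block makes a bounded contribution, independence on unions of a constant number of solutions forces the tight upper bound to within $\epsilon\max(\ell,\ln|\mathscr X|)$ of the independent value. For single coefficients with a common nonnegative, finitely supported distribution, the guarantee is a factor $1+\epsilon$ for every feasible region. For PERT networks with bounded in-degree and bounded durations, both questions of Doan and Natarajan (2012) have positive answers for these product marginals, up to an additive error $\epsilon\ell$.

Several questions remain open.

- The value of $k$ in our proof involves several exponentials in $1/\epsilon$, so the algorithm in Theorem 4 is not practical. The example in §3.1 only forces $k$ to grow like $\log(1/\epsilon)$.
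- We do not know whether a relative error guarantee holds for arbitrary nonnegative coefficients, with very different scales or very rare large values.
- We have not shown that the tight lower bound over $\mathscr P_k$ converges uniformly in the same way.

## References

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2012. Price of correlations in stochastic optimization. *Oper. Res.* **60**(1) 150–162.

Alweiss, R., S. Lovett, K. Wu, J. Zhang. 2021. Improved bounds for the sunflower lemma. *Ann. Math.* **194**(3) 795–815.

Balogh, J., R. Morris, W. Samotij. 2015. Independent sets in hypergraphs. *J. Amer. Math. Soc.* **28**(3) 669–709.

Bazzi, L. M. J. 2009. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.* **38**(6) 2220–2272.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, Oxford, UK.

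Chatterjee, S. 2014. *Superconcentration and Related Topics*. Springer, Cham, Switzerland.

Doan, X. V., X. Li, K. Natarajan. 2015. Robustness to dependency in portfolio optimization using overlapping marginals. *Oper. Res.* **63**(6) 1468–1488.

Doan, X. V., K. Natarajan. 2012. On the complexity of nonoverlapping multivariate marginal bounds for probabilistic combinatorial optimization problems. *Oper. Res.* **60**(1) 138–149.

Dodin, B. 1985. Bounding the project completion time distribution in PERT networks. *Oper. Res.* **33**(4) 862–881.

Fulkerson, D. R. 1962. Expected critical path lengths in PERT networks. *Oper. Res.* **10**(6) 808–817.

Hagstrom, J. N. 1988. Computational complexity of PERT problems. *Networks* **18**(2) 139–147.

Jones, C. 2016. A noisy-influence regularity lemma for Boolean functions. Preprint, arXiv:1610.06950.

Kleindorfer, G. B. 1971. Bounding distributions for a stochastic acyclic network. *Oper. Res.* **19**(7) 1586–1601.

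Kleitman, D. J., K. J. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Math.* **41**(2) 167–172.

Li, C. 2026. On $p$-spread measures. Preprint, arXiv:2609.08967.

Linial, N., N. Nisan. 1990. Approximate inclusion-exclusion. *Combinatorica* **10**(4) 349–365.

Marton, K. 1996. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* **6**(3) 556–571.

McSherry, F., K. Talwar. 2007. Mechanism design via differential privacy. *Proc. 48th IEEE Sympos. Foundations Comput. Sci.*, 94–103.

Meilijson, I., A. Nadas. 1979. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* **16**(3) 671–677.

Padmanabhan, D., S. D. Ahipasaoglu, A. Ramachandra, K. Natarajan. 2022. Extremal probability bounds in combinatorial optimization. *SIAM J. Optim.* **32**(4) 2828–2858.

Padmanabhan, D., K. Natarajan, K. Murthy. 2021. Exploiting partial correlations in distributionally robust optimization. *Math. Programming* **186** 209–255.

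Paouris, G., P. Valettas. 2018. A Gaussian small deviation inequality for convex functions. *Ann. Probab.* **46**(3) 1441–1454.

Park, J., H. T. Pham. 2024. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. Math.* **199**(3) 1293–1321.

Samson, P.-M. 2000. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab.* **28**(1) 416–461.

Saxton, D., A. Thomason. 2015. Hypergraph containers. *Invent. Math.* **201**(3) 925–992.

Talagrand, M. 1994. On Russo's approximate zero-one law. *Ann. Probab.* **22**(3) 1576–1587.
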